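\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\PP{{\mathbb P}}
\def\OO{{\mathcal O}}
\def\JJ{{\mathcal J}}
\def\ia{{\mathfrak a}}
\def\hFJ{h_{\mathrm{FJ}}}
\def\hKKT{h_{\mathrm{KKT}}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}

\title{The order of exactness of the Fritz John hierarchy\\ on critical loci of arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f,g_1,\dots,g_m$ have degree at most $d$ in $n$ real variables, and let $f^\star$ be the minimum of $f$ subject to $g_j\ge0$.
We study the order at which Lasserre's hierarchy, with the Fritz John equations added, returns $f^\star$.
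For critical loci of positive dimension, the published bounds are towers of exponentials.
We prove a bound that is linear in $n+m$ and in $d$.
On the unit ball, order $(n+2)(5d+3)$ suffices whenever the complex critical points with a real value below $f^\star$ are finite in number.
The rest of the critical locus, including the set of minimizers, may have any dimension and any singularities.
After multiplication by a generic positive affine function, every polynomial non-negative on the ball, the hypercube or the simplex has a certificate of order $O(nd)$.
For general constraints the bound uses a complex, asymptotic form of the assumption that $f$ takes finitely many values at the singular points.
We show that the rate $nd$ is optimal, and that the order can be $d^{\Omega(n)}$ if the behavior at infinity is ignored.
Linear bounds for the gradient and Karush--Kuhn--Tucker hierarchies follow by the same method.
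\end{abstract}

\tableofcontents

\section{Introduction}

Lasserre's hierarchy \cite{las} bounds the minimum of a polynomial from below by semidefinite programs, but it need not reach the minimum at a finite order.
One remedy is to add optimality conditions as equations.
Nie, Demmel and Sturmfels \cite{nds} add the gradient, and Demmel, Nie and Powers \cite{dnp} add the Karush--Kuhn--Tucker (KKT) conditions.
Mai \cite{mai} adds the Fritz John conditions, which hold at every minimizer.
These hierarchies can be exact even if there are infinitely many minimizers.
The reason is that the objective takes finitely many values on the critical locus, so that its square root can be interpolated there.

There may be exponentially many critical values, so Lagrange interpolation has exponential degree.
Passing from the resulting identity on the critical locus to a semidefinite program costs still more.
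In this paper we carry out both steps in linear degree.

Write $\R[x]_d$ for the real polynomials of degree at most $d$ in $x=(x_1,\dots,x_n)$.
Fix $n,d\ge1$, $m\ge0$ and $f,g_1,\dots,g_m\in\R[x]_d$, and put $N:=n+m$.
Our problem is
\begin{equation}\label{eq:pop}
f^\star:=\inf_{x\in S(g)}f(x)\,,\qquad S(g):=\{x\in\R^n: g_1(x)\ge0,\dots,g_m(x)\ge0\}\,.
\end{equation}
With $\lambda=(\lambda_1,\dots,\lambda_m)$ and $\bar\lambda=(\lambda_0,\lambda)$, set
\begin{equation}\label{eq:F}
F:=\Big(\lambda_0\nabla f-\sum_{j=1}^m\lambda_j\nabla g_j,\ \lambda_1g_1,\dots,\lambda_mg_m\Big)\,,\qquad
\hFJ:=\Big(F,\ 1-\sum_{j=0}^m\lambda_j^2\Big)\,.
\end{equation}
The vector $F$ has $N$ entries.
We write $V_\C(h)$ for the complex zero set of a tuple $h$.
By Fritz John's theorem, each minimizer of \eqref{eq:pop} lifts to a real point of $V_\C(\hFJ)$ (see \cite[Lemma 1]{mai}).
The \emph{critical locus} is the algebraic set
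\begin{equation}
Z:=\{x\in\C^n: F(x,\bar\lambda)=0\text{ for some }\bar\lambda\in\C^{m+1}\setminus\{0\}\}\,.
\end{equation}

The degeneracy of the constraints at $x\in\C^n$ is measured by
\begin{equation}
\nu(x):=\min_{\lambda\in\C^m,\,\|\lambda\|=1}\|\varphi^g(x)\lambda\|\,,\qquad
\varphi^g(x)\lambda:=\Big(\sum_{j=1}^m\lambda_j\nabla g_j(x),\ (\lambda_jg_j(x))_{j=1}^m\Big)\,,
\end{equation}
with $\nu=\infty$ if $m=0$.
Let $C_\C(g):=\{\nu=0\}$ and $C(g):=C_\C(g)\cap\R^n$.
Mai proves finite convergence when $f(C(g))$ is finite.
We use a version of this set that also sees infinity, modeled on generalized critical values \cite{kos}.
For an integer $\ell\ge0$, let
\begin{equation}
K_\ell(f,g):=\{c\in\C:\exists\, x^{(i)}\in\C^n,\ f(x^{(i)})\to c,\ (1+\|x^{(i)}\|)^\ell\,\nu(x^{(i)})\to0\}\,.
\end{equation}
It contains $f(C_\C(g))$.
For the ball, the hypercube and the simplex, $K_0(f,g)$ is empty for every $f$.
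If $C_\C(g)$ is finite, then $K_\ell(f,g)$ is finite for some $\ell$ depending only on $g$ (see Section \ref{sec:ex}).

Our first main result is a Nichtnegativstellensatz of linear degree:

\begin{theorem}\label{th:rep}
Let $f$ be non-negative on $S(g)$.
Assume that $K_\ell(f,g)$ is finite, and that only finitely many $x\in Z$ satisfy $f(x)\in(-\infty,0)$.
Then there are $s_0,\dots,s_m\in\R[x,\bar\lambda]$ of degree at most
\begin{equation}\label{eq:r}
r:=N(2d+\ell)+n+1
\end{equation}
such that $f-s_0^2-\sum_{j=1}^mg_js_j^2$ vanishes on $V_\C(\hFJ)$.
\end{theorem}

Neither compactness nor products of the $g_j$ are needed.
To state the application, let $Q_k(g)$ be the set of sums $\sigma_0+\sum_j\sigma_jg_j$, where the $\sigma_j$ are sums of squares and each term has degree at most $2k$.
Let $I_k(h)$ be the set of sums $\sum_t\psi_th_t$ with $\deg(\psi_th_t)\le2k$.
Both sets are formed in all the variables under consideration, multipliers included.
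The Moment and SOS relaxations of order $k$ have the values
\begin{align}
\tau_k(f,g,h)&:=\inf\{L(f): L(1)=1,\ L\ge0\text{ on }Q_k(g),\ L=0\text{ on }I_k(h)\}\,,\\
\rho_k(f,g,h)&:=\sup\{\xi\in\R: f-\xi\in Q_k(g)+I_k(h)\}\,.
\end{align}
Here $L$ ranges over linear functionals on the polynomials of degree at most $2k$, and both values are $-\infty$ if $2k<\deg f$.
If \eqref{eq:pop} has a minimizer, then $\rho_k(f,g,\hFJ)\le\tau_k(f,g,\hFJ)\le f^\star$.

Our second main result bounds the order of exactness:

\begin{theorem}\label{th:pop}
Assume that \eqref{eq:pop} has a minimizer and that
\begin{enumerate}
\item[\rm(A)] $K_\ell(f,g)$ is finite;
\item[\rm(B)] only finitely many $x\in Z$ satisfy $f(x)\in(-\infty,f^\star)$.
\end{enumerate}
Then $\tau_k(f,g,\hFJ)=f^\star$ for all
\begin{equation}\label{eq:k0}
k\ge k_0:=(n+m+1)(5d+2\ell+3)\,.
\end{equation}
If moreover $R-\|x\|^2\in Q_a(g)$ for some $R>0$ and $a\ge1$, then $\rho_k(f,g,\hFJ)=f^\star$ for all $k\ge k_0+a-1$.
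\end{theorem}

The points restricted by (B) are all non-real or infeasible.
The assumption places no restriction on the components of $Z$ that meet $S(g)$, and we do not assume that the ideal is radical.
For deciding non-negativity, (B) can be dispensed with: Theorem \ref{th:all} gives a test of order $O(nd)$ that applies to every polynomial on the ball, the hypercube or the simplex.

Our third main result shows that the rate is optimal and that neither assumption can be dropped.
Here $\Pi g$ is the tuple of all products of distinct $g_j$.

\begin{theorem}\label{th:low}
\begin{enumerate}
\item Let $n\ge3$ be odd and let $d$ be a multiple of $8$.
There is a problem of degree $d$ on the hypercube that satisfies {\rm(A)} with $\ell=0$ and {\rm(B)}, and has $\tau_k(f,g,\hFJ)<f^\star$ for all $k\le(n-1)d/32$.
\item Let $\delta,p\ge2$ be integers.
There is a feasible problem with $n=2p+3$, $m=2$, $d=2\delta+1$ and a ball constraint, such that $f(Z)$ is finite, {\rm(B)} holds, and
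\[
\tau_k(f,\Pi g,\hFJ)\le f^\star-1\quad\text{for all }k<\delta^p/2\,.
\]
In particular, $f(C(g))$ is finite.
\item For every $k$ there is a feasible problem with $n=3$, $m=4$, $d=2$ and a ball constraint, such that {\rm(A)} holds with $\ell$ independent of $k$, and $\tau_k(f,g,\hFJ)\le f^\star-1$.
\end{enumerate}
\end{theorem}

Thus, under the hypotheses of \cite[Theorem 3]{mai} alone, the order of exactness can be exponential in $n$ already for $d=5$.

Mai \cite{mai2} obtains explicit orders for the preordering version of the hierarchy, without (B).
They rely on \cite{lpr} and are at least a tower of five exponentials.
Abril Bucero and Mourrain \cite{bm}, and Mai and Magron \cite{mm}, treat singular problems by recursion on singular loci, and the bounds in \cite{mm} are of the same kind.
Linear bounds are known for finite varieties.
Hua and Qu \cite{hq} prove one for square systems without solutions at infinity, and deduce the order $\max\{n(d-2),\lceil d/2\rceil\}$ for the gradient hierarchy of a generic $f$.
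Baldi, Krick and Mourrain \cite{bkm} treat graded bases of zero-dimensional ideals.
For the hierarchy without added equations, Huang \cite{huang} gives a bound that depends on the coefficients and requires nondegenerate minimizers.
The results of \cite{hq,bkm,huang} do not allow a continuum of minimizers.

The main step of our proof shows that the indicator functions of all the critical levels of $f$ have linear degree, however many levels there are.
The difficulty is that different levels can meet at infinity.
On a resolution of the Fritz John ideal, the differential of the Lagrangian shows that they meet only along divisors where the ideal vanishes to low order.
After these divisors are discarded, a vanishing theorem gives the interpolation.
The use of vanishing theorems for effective Nullstellens\"atze is due to Ein and Lazarsfeld \cite{el}.
Building a representation from indicator functions goes back to Parrilo \cite{par} and to \cite{nds,dnp}.

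Section \ref{sec:proof} proves Theorem \ref{th:rep}, and Section \ref{sec:ex} illustrates (A).
Section \ref{sec:pop} proves Theorems \ref{th:pop} and \ref{th:low}.
Section \ref{sec:var} gives two results that do not assume (B).
Section \ref{sec:den} removes (A) at the price of a denominator, which covers the gradient and KKT hierarchies.

\section{Proof of the representation}\label{sec:proof}

\subsection{Preliminaries}

Let $X$ be a smooth complex projective variety and $\ia\subset\OO_X$ a non-zero ideal sheaf.
Let $\pi:Y\to X$ be a log resolution of $\ia$.
Then $Y$ is smooth and projective, $\pi$ is birational with connected fibers, and $\ia\cdot\OO_Y=\OO_Y(-A)$ for an effective divisor $A$.
The relative canonical divisor $K_{Y/X}$ is effective, and $\pi_*\OO_Y(K_{Y/X})=\OO_X$.
For rational $c\ge0$, the multiplier ideal is
\begin{equation}
\JJ(\ia^c):=\pi_*\OO_Y(K_{Y/X}-\lfloor cA\rfloor)\subset\OO_X\,.
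\end{equation}
We need the following standard facts \cite[Sections 4.3, 9.6, 9.4 and 1.8]{laz}:

\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item {\rm(Kawamata--Viehweg)} If $D$ is a nef and big divisor on $Y$, then $H^i(Y,\OO_Y(K_Y+D))=0$ for $i\ge1$.
\item {\rm(Skoda)} $\JJ(\ia^{\dim X})\subset\ia$.
\item {\rm(Nadel)} If $X=\PP^n$ and $\ia$ is generated by forms of degree $d$, then $H^i(\PP^n,\JJ(\ia^c)(j))=0$ for $i\ge1$ and $j+n+1>cd$.
\item {\rm(Mumford)} Let $\mathcal F$ be a coherent sheaf on $\PP^n$ with $H^i(\mathcal F(j-i))=0$ for $i\ge1$. Then $H^0(\mathcal F(j))\otimes H^0(\OO(e))\to H^0(\mathcal F(j+e))$ is onto for all $e\ge0$.
\end{enumerate}
\end{lemma}

\subsection{Separation of the critical levels}\label{sec:sep}

Assume in this subsection that $f$ is not constant.
Let $X:=\PP^n\times\PP^m$, with hyperplane at infinity $\{x_0=0\}$ in the first factor and coordinates $\bar\lambda$ on the second.
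Then $\dim X=N$.
Sections of $\OO_X(a,b)$ are identified with polynomials of degree at most $a$ in $x$ that are homogeneous of degree $b$ in $\bar\lambda$.
Let $\ia\ne0$ be generated by $F_1,\dots,F_N$, viewed as sections of $\OO_X(d,1)$.
Choose a log resolution $\pi:Y\to X$ of $\ia$ on which $f$ extends to a morphism $\tilde f:Y\to\PP^1$.

Let $H$ and $\Lambda$ be the pullbacks of the divisors $\{x_0=0\}$ and $\{\lambda_0=0\}$, with $\Lambda=0$ if $m=0$.
The divisor $dH+\Lambda-A$ is base point free, hence nef, and
\begin{equation}\label{eq:can}
K_{Y/X}\sim K_Y+(n+1)H+(m+1)\Lambda\,.
\end{equation}
For an integer $M\ge d$ and $\epsilon\in\{0,1\}$, put
\begin{equation}
P:=(A-MH-\epsilon\Lambda)_+\,,\qquad U:=\{x_0\lambda_0^\epsilon\ne0\}\subset X\,,
\end{equation}
where $(\cdot)_+$ keeps the components with positive coefficient.
Let $V_U$ be the zero set of $\ia$ in $U$.
Over $U$ we have $P=A$.
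Hence for $w\in V_U$ the fiber $\pi^{-1}(w)$ lies in one connected component of $\supp P$.

The first lemma separates these components in low degree:

\begin{lemma}\label{lem:sep}
Let $\theta$ be a form in $\bar\lambda$ of degree $b\ge n$ that is divisible by $\lambda_0^{\epsilon N}$.
Let $\Gamma$ be open and closed in $\supp P$.
Then there is a section $e$ of $\OO_X(NM,b)$ such that, for all $w\in V_U$,
\[
e(w)=\theta(w)\ \text{ if }\pi^{-1}(w)\subset\Gamma\,,\qquad e(w)=0\ \text{ otherwise}.
\]
\end{lemma}

\begin{proof}
Consider the line bundle
\[
\mathcal L:=\OO_Y\big(K_{Y/X}+NMH+b\Lambda-N(A-P)\big)\,.
\]
We have $0\le A-P\le MH+\epsilon\Lambda$.
The first inequality gives $H^0(Y,\mathcal L)\subset H^0(X,\OO_X(NM,b))$.
As a section of $\OO_X(NM,b)$, the polynomial $\theta$ is $x_0^{NM}\theta$, whose pullback vanishes along $N(MH+\epsilon\Lambda)$.
So the second inequality gives $\theta\in H^0(Y,\mathcal L)$.

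By \eqref{eq:can}, the class of $\mathcal L(-NP)$ is
\[
K_Y+\big(N(M-d)+n+1\big)H+(b-n+1)\Lambda+N(dH+\Lambda-A)\,.
\]
The two middle terms form the pullback of an ample divisor, and the last term is nef.
Lemma \ref{lem:facts}(1) gives $H^1(Y,\mathcal L(-NP))=0$.
Thus every section of $\mathcal L$ on the subscheme $NP$ extends to $Y$.
Let $e$ extend the section that equals $\theta$ on the part of $NP$ supported on $\Gamma$, and $0$ on the rest.

Fix $w\in V_U$.
Put $\chi=1$ if $\pi^{-1}(w)\subset\Gamma$, and $\chi=0$ otherwise.
Since $\pi$ is proper, $w$ has a neighborhood whose preimage meets only one connected component of $\supp P$.
Over this neighborhood $e-\chi\theta$ is a section of $\mathcal L(-NP)$, that is, of $\JJ(\ia^N)\otimes\OO_X(NM,b)$.
It vanishes at $w$ by Lemma \ref{lem:facts}(2).
\end{proof}

The second lemma is where we use that $F$ comes from optimality conditions:

\begin{lemma}\label{lem:const}
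The map $\tilde f$ is constant on each connected component of $\supp P$ in both of the following cases:
\begin{enumerate}
\item $\epsilon=1$ and $M=d+1$;
\item $\epsilon=0$, $M=2d+\ell$, and $K_\ell(f,g)$ is finite.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to show that $\tilde f$ is constant on each irreducible component $E$ of $P$.
Let $v$ be the order of vanishing of rational functions along $E$, and put $\eta:=\ord_EH$ and $\alpha:=\ord_EA$.
Divide $\bar\lambda$ by a coordinate that does not vanish identically on $\pi(E)$.
The $\lambda_j$, the affine coordinates $x_i$ and the $F_i$ are then rational functions, and
\begin{equation}\label{eq:orders}
\min_jv(\lambda_j)=0\,,\quad v(\lambda_0)=\ord_E\Lambda\,,\quad v(x_i)\ge-\eta\,,\quad v(F_i)\ge\alpha-d\eta\,.
\end{equation}
We work near a general point $y$ of $E$, where $E$ has a local equation $t=0$.
Each of the finitely many non-zero functions below is a power of $t$ times a unit there.

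\emph{Suppose first that $\alpha>(d+1)\eta+v(\lambda_0)$.}
This always holds in case 1.
Put $\mu_j:=\lambda_j/\lambda_0$ and $G:=f-\sum_j\mu_jg_j$.
Then
\begin{equation}
\mathrm dG=\sum_{i=1}^n\frac{x_iF_i}{\lambda_0}\,\frac{\mathrm dx_i}{x_i}-\sum_{j=1}^m\frac{F_{n+j}}{\lambda_0}\,\frac{\mathrm d\mu_j}{\mu_j}\,.
\end{equation}
By \eqref{eq:orders}, all the coefficients $x_iF_i/\lambda_0$ and $F_{n+j}/\lambda_0$ vanish along $E$.
Each logarithmic differential is a constant times $\mathrm dt/t$ plus a regular form.
Hence $\mathrm dG=u\,\mathrm dt+t\omega$ with $u$ and $\omega$ regular.
So $G$ has no pole along $E$, and its restriction to $E$ is constant.
Since $f-G=\sum_jF_{n+j}/\lambda_0$ vanishes along $E$, the map $\tilde f$ is constant on $E$.

\emph{Suppose now that $\alpha\le(d+1)\eta+v(\lambda_0)$.}
We are in case 2, so $\alpha>(2d+\ell)\eta$, and therefore $v(\lambda_0)>(d-1+\ell)\eta\ge0$.
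It follows that $m\ge1$ and $\lambda(y)\ne0$.
Every entry of
\[
\varphi^g(x)\lambda=\big(\lambda_0\nabla f-(F_1,\dots,F_n),\ F_{n+1},\dots,F_N\big)
\]
has order at least $\ell\eta+1$ along $E$, while $1+\|x\|=O(|t|^{-\eta})$.
Hence $(1+\|x\|)^\ell\nu(x)\to0$ as we approach $y$ from outside $E$.
This gives $\tilde f(y)\in K_\ell(f,g)\cup\{\infty\}$.
That set is finite and $y$ is general, so $\tilde f$ is constant on $E$.
\end{proof}

Combining the two lemmas, we obtain the indicator functions:

\begin{lemma}\label{lem:ind}
Assume that $K_\ell(f,g)$ is finite.
Then $f(Z)$ is finite.
On $V_\C(\hFJ)$, the indicator function of $\{f=c\}$ for $c\in f(Z)$, and that of $\{x=u\}$ for an isolated point $u$ of $Z$, are restrictions of complex polynomials of degree at most $r$.
\end{lemma}

\begin{proof}
Take $\epsilon=0$, $M=2d+\ell$ and $\theta=(\lambda_0^2+\dots+\lambda_m^2)^{\lceil n/2\rceil}$.
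The set $Z$ is the projection of $V_U$, so $f(Z)\subset\tilde f(\supp P)$ is finite by Lemma \ref{lem:const}.
By the same lemma, $\Gamma=\supp P\cap\tilde f^{-1}(c)$ is open and closed in $\supp P$.

The part of $\supp P$ lying over $\C^n\subset\PP^n$ maps into $Z$.
So if $u$ is isolated in $Z$, the part of $\supp P$ lying over $u$ is also open and closed.
Apply Lemma \ref{lem:sep} to these sets, and note that $\theta=1$ on $V_\C(\hFJ)$.
The total degree is at most $NM+n+1=r$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{th:rep}}

\begin{proof}
If $f$ is constant, then $Z=\C^n$, so $f\ge0$ by assumption and we take $s_0=\sqrt f$.
Otherwise let $Z_-$ be the finite set of $x\in Z$ with $f(x)\in(-\infty,0)$.
Since $f(Z)$ is finite, $f$ is locally constant on $Z$.
Hence the points of $Z_-$ are isolated in $Z$.

Define functions $\sigma_0,\dots,\sigma_m:Z\to\C$ as follows, with all unspecified values equal to zero:
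\begin{itemize}
\item On $Z\setminus Z_-$, let $\sigma_0$ be the principal square root of $f$.
\item For each pair $u\ne\bar u$ in $Z_-$, let $\sigma_0(u)$ and $\sigma_0(\bar u)$ be the two imaginary square roots of $f(u)$.
\item A real $u\in Z_-$ lies outside $S(g)$. Choose $j$ with $g_j(u)<0$ and set $\sigma_j(u)=\sqrt{f(u)/g_j(u)}$.
\end{itemize}
Then $f=\sigma_0^2+\sum_jg_j\sigma_j^2$ on $Z$, and each $\sigma_j$ commutes with complex conjugation.
On $V_\C(\hFJ)$, each $\sigma_j$ is a linear combination of the functions in Lemma \ref{lem:ind}.
So it is the restriction of a complex polynomial of degree at most $r$.
The set $V_\C(\hFJ)$ is stable under conjugation, so we may replace the coefficients of this polynomial by their real parts.
This gives $s_j$.
\end{proof}

\section{Illustrative examples}\label{sec:ex}

We first check (A) for the three standard feasible sets:

\begin{example}\label{ex:std}
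For the ball, $g=(1-\sum_ix_i^2)$, we have $\nu^2=4\|x\|^2+|1-\sum_ix_i^2|^2\ge9/16$ on $\C^n$.
For the hypercube, $g=(1-x_1^2,\dots,1-x_n^2)$, the columns of $\varphi^g$ are orthogonal and the same bound holds.
For the simplex, $g=(x_1,\dots,x_n,1-\sum_ix_i)$, the entries of $\varphi^g(x)\lambda$ are
\[
\lambda_i-\lambda_{n+1}\,,\qquad\lambda_ix_i\,,\qquad\lambda_{n+1}\Big(1-\sum_ix_i\Big)\,.
\]
If they tend to zero with $\|\lambda\|=1$, then all $|\lambda_j|$ tend to $(n+1)^{-1/2}$.
This forces both $x\to0$ and $\sum_ix_i\to1$, which is impossible.
In all three cases $K_0(f,g)=\emptyset$ for every $f$.
\end{example}

Isolated singularities of the constraints are allowed:

\begin{example}\label{ex:iso}
Let $C_\C(g)$ be finite.
The semi-algebraic function $t\mapsto\min_{\|x\|=t}\nu(x)$ is positive for large $t$.
Hence there is an integer $\ell\ge0$ with
\begin{equation}\label{eq:loj}
\liminf_{\|x\|\to\infty}\|x\|^\ell\nu(x)>0\,.
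\end{equation}
Then $K_\ell(f,g)=f(C_\C(g))$ is finite for every $f$.
For the cusp $g=(x_1^3-x_2^2)$ of \cite{mai}, one can take $\ell=0$.
\end{example}

The singularities need not be isolated either:

\begin{example}
Let $f=x_1-x_2$ and $g=(-f^2)$, as in \cite{mai}.
The minimizers form a line, and the KKT conditions fail at all of them.
Here $\nu\ge|f|$ and $Z=\{f=0\}$.
So $K_0(f,g)=\{0\}$, and both {\rm(A)} and {\rm(B)} hold.
\end{example}

\section{Exact polynomial optimization}\label{sec:pop}

\subsection{Moment-SOS relaxations}

Theorem \ref{th:rep} gives a polynomial $p$ that vanishes on a complex variety.
An identity placing a power of $p$ in the ideal can require exponential degree \cite{kol}, so we argue in the kernel of the moment matrix instead.
That kernel behaves like an ideal \cite{llr}.
We move through the chain of multiplier ideals, as studied in \cite{elsv}, one small step at a time, and the degree does not grow.

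\begin{lemma}\label{lem:ker}
Let $h_1,\dots,h_l\in\R[x]_d$, let $p\in\R[x]_e$ vanish on $V_\C(h)$, and let $k\ge(n+1)d+e+1$.
Let $L$ be a linear functional on $\R[x]_{2k}$ that is non-negative on squares and zero on $I_{k-1}(h)$.
Then $L(pw)=0$ for all $w\in\R[x]_k$.
\end{lemma}

\begin{proof}
We may assume $h\ne0$.
Extend $L$ to complex polynomials.
By the Cauchy--Schwarz inequality,
\[
\mathcal N:=\{s\in\C[x]_k:L(s\bar s)=0\}=\{s\in\C[x]_k:L(sw)=0\ \ \forall w\in\C[x]_k\}\,.
\]
Let $\ia\subset\OO_{\PP^n}$ be generated by the degree $d$ homogenizations of the $h_t$.
Take a log resolution $\pi:Y\to\PP^n$ with divisor $A$, and let $H$ be the pullback of the hyperplane at infinity.
Regard $B_c(i):=H^0(\JJ(\ia^c)(i))$ as a subspace of $\C[x]_i$.
Put $j:=(n+1)d$, and let $\beta\ge1$ be an integer bounding the coefficients of $A$.
We prove
\begin{equation}\label{eq:chain}
p\,B_c(j)\subset\mathcal N
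\end{equation}
for $c=n+1,\ n+1-1/\beta,\dots,0$.
The case $c=0$ gives the lemma, because $1\in B_0(j)$.

For $c=n+1$ we use the argument of \cite{el}.
Since $\dim Y=n$, there are $n+1$ linear combinations of the $h_t$ that generate $\OO_Y(dH-A)$.
Their Koszul complex is exact.
After a twist, its terms are sums of copies of
\[
\OO_Y\big(K_{Y/\PP^n}+i(dH-A)\big)\,,\qquad i=0,\dots,n+1\,.
\]
As $K_{Y/\PP^n}\sim K_Y+(n+1)H$, these have no higher cohomology, by Lemma \ref{lem:facts}(1).
So the complex is exact on global sections, and $B_{n+1}(j)\subset\sum_th_t\C[x]_{j-d}$.
For $s\in B_{n+1}(j)$ we get $L(p^2s\bar s)=0$, since $2j+2e\le2k-2$.

Now assume \eqref{eq:chain} for $c'=c+1/\beta\le n+1$, and let $s\in B_c(j)$.
The degree $e+1$ homogenization of $p$ vanishes on $V_\C(h)$ and at infinity.
So its pullback vanishes on $\supp A$.
The coefficients of $\lfloor c'A\rfloor-\lfloor cA\rfloor$ are at most one, and therefore $ps\in B_{c'}(j+e+1)$.

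Lemma \ref{lem:facts}(3) gives $H^i(\JJ(\ia^{c'})(j-i))=0$ for $1\le i\le n$.
By Lemma \ref{lem:facts}(4), we can write $ps=\sum_ib_iw_i$ with $b_i\in B_{c'}(j)$ and $w_i\in\C[x]_{e+1}$.
Then
\[
L(p^2s\bar s)=\sum_iL\big((pb_i)(w_i\bar s)\big)=0\,,
\]
because $pb_i\in\mathcal N$ and $\deg(w_i\bar s)\le j+e+1\le k$.
\end{proof}

The next lemma is a variant of strong duality under a ball constraint \cite{jh}:

\begin{lemma}\label{lem:dual}
If $R-\|x\|^2\in Q_a(g)+I_a(h)$ with $R>0$ and $a\ge1$, then $\tau_k(f,g,h)\le\rho_{k+a-1}(f,g,h)$.
\end{lemma}

\begin{proof}
Assume $2k\ge\deg f$, and let $\mathcal C:=(Q_{k+a-1}(g)+I_{k+a-1}(h))\cap\R[x]_{2k}$.
This cone contains $x^{2\alpha}(R-x_i^2)$ for $|\alpha|<k$.
By induction it contains $R^{|\alpha|}-x^{2\alpha}$ for $|\alpha|\le k$.
Adding the squares $(x^\alpha\pm x^\gamma)^2$ shows that $1$ is an interior point of $\mathcal C$.

If $f-\xi\notin\mathcal C$, there is $L\ne0$ with $L\ge0$ on $\mathcal C$ and $L(f-\xi)\le0$.
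Then $L(1)>0$, and scaling $L$ gives $\tau_k(f,g,h)\le\xi$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{th:pop}}

\begin{proof}
Apply Theorem \ref{th:rep} to $f-f^\star$.
We obtain $q=s_0^2+\sum_jg_js_j^2$ such that $p:=f-f^\star-q$ vanishes on $V_\C(\hFJ)$ and has degree at most $2r+d$.
The system $\hFJ$ has $N+1$ variables and degree at most $d+1$, and
\begin{equation}\label{eq:count}
(N+2)(d+1)+2r+d+1=N(5d+2\ell+1)+2n+3d+5\le k_0\,.
\end{equation}
Let $k\ge k_0$ and let $L$ be feasible for $\tau_k(f,g,\hFJ)$.
Lemma \ref{lem:ker} gives $L(p)=0$.
Since $q\in Q_k(g)$, we get $L(f)=f^\star+L(q)\ge f^\star$.
The last statement follows from Lemma \ref{lem:dual}, because $R+1-\|x\|^2-\|\bar\lambda\|^2\in Q_a(g)+I_a(\hFJ)$.
\end{proof}

This gives an effective form of \cite[Corollary 1]{mai}:

\begin{corollary}
Let $d\ge2$, let $g$ be as in Example \ref{ex:std}, and assume {\rm(B)}.
Then $\rho_k(f,g,\hFJ)=f^\star$ for
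\begin{enumerate}
\item $k=(n+2)(5d+3)$ on the ball;
\item $k=(2n+1)(5d+3)$ on the hypercube;
\item $k=(2n+2)(5d+3)+1$ on the simplex.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\ell=0$, and $a=1$ in the first two cases.
On the simplex, $1\pm x_i$ is a non-negative combination of $1$ and the $g_j$.
The identity $2(1-x_i^2)=(1+x_i)^2(1-x_i)+(1-x_i)^2(1+x_i)$ then allows $a=2$.
\end{proof}

\subsection{Lower bounds}

Let $T_D$ be the Chebyshev polynomial of degree $D$, so that $T_D(\cos t)=\cos Dt$.

\subsubsection*{Proof of Theorem \ref{th:low}(1)}

\begin{proof}
We use the following theorem of Grigoriev \cite{gri} and Laurent \cite{lau}.
For odd $n\ge3$, there is a linear functional $L_0$ on $\R[w]/(w_1^2-1,\dots,w_n^2-1)$ with $L_0(1)=1$, $L_0((\sum_iw_i)^2)=0$, and $L_0(s^2)\ge0$ whenever $\deg s\le(n-1)/2$.

Put $D:=d/8$ and
\[
f_0(w):=\Big(\sum_i\frac{3w_i-w_i^3}{2}\Big)^2+\sum_i(1-w_i^2)^4\,,\qquad f(x):=f_0(T_D(x_1),\dots,T_D(x_n))\,.
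\]
Since $n$ is odd, $f_0>0$ on $\R^n$, and so $f^\star>0$.
At a point of $Z$, each $i$ satisfies $x_i^2=1$ or $\partial f/\partial x_i=0$.
The leading form of $\partial f/\partial x_i$ is a multiple of $x_i^{d-1}$.
Hence $Z$ is finite and (B) holds.

Substitute $x_i=(z_i+z_i^{-1})/2$.
Define $L(z^\alpha):=L_0(w^{\alpha/D})$ for $\alpha\in D\Z^n$, and $L(z^\alpha):=0$ otherwise.
Then $L$ factors through the relations $z_i^{2D}=1$.
So it kills every polynomial vanishing on the grid $\{\cos(\pi j/D):j\in\Z\}^n$.
On this grid $\nabla f=0$ and $f=(\sum_iz_i^D)^2$, whence $L(f)=0$.

Let $s$ be a real Laurent polynomial whose exponents have $\ell^1$-norm at most $k$, and put $s^*(z):=s(z^{-1})$.
Group the exponents by their classes $\gamma$ modulo $D$, and pick an exponent $\alpha_\gamma$ of $s$ in each class that occurs.
Then $s=\sum_\gamma z^{\alpha_\gamma}s_\gamma(z^D)$, where the exponents of $s_\gamma$ have norm at most $2k/D\le(n-1)/2$.
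Therefore $L(ss^*)=\sum_\gamma L_0(s_\gamma^2)\ge0$.

Since $1-x_i^2=uu^*$ with $u=(z_i-z_i^{-1})/2$, we have $L\ge0$ on $Q_k(g)$.
Extend $L$ by setting $\bar\lambda=(1,0,\dots,0)$.
This gives $\tau_k(f,g,\hFJ)\le0$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{th:low}(2)}

We construct a curve with exponentially many components.
The coordinates that separate them are multiplied by a unit whose inverse has exponential degree.
This unit is made by iterated powers, as in the classical lower bounds for the Nullstellensatz (see \cite{kol}).

\begin{proof}
Put $D:=\delta^p$, $x:=(z,w,u_0,\dots,u_p,y_0,\dots,y_{p-1})$, $y_p:=0$ and $f:=z$.
Let $h$ consist of the following polynomials of degree at most $\delta$, where $1\le i\le p$:
\[
wu_0-1\,,\qquad u_i-u_{i-1}^\delta\,,\qquad y_0-zu_p\,,\qquad u_p^{\delta-1}y_i-u_p^\delta\,T_\delta(y_{i-1}/u_p)\,.
\]
The set $V_\C(h)$ is parametrized by $t\ne0$ and the $D$ roots $z\in(-1,1)$ of $T_D$:
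\begin{equation}\label{eq:param}
w=t^{-1}\,,\qquad u_i=t^{\delta^i}\,,\qquad y_i=t^D\,T_{\delta^i}(z)\,.
\end{equation}
Let $W$ be its set of real points, and let $\R[W]_j$ be the space of restrictions of $\R[x]_j$ to $W$.
It suffices to treat the largest $k$ with $2k<D$.

\emph{The functional.}
Let $\Sigma\subset\R[W]_{2k}$ be the cone of sums of squares of elements of $\R[W]_k$.
In a basis of $\R[W]_k$, no non-zero positive semidefinite Gram matrix represents the zero function.
Hence $\Sigma$ is closed.

We claim that $z+2\notin\Sigma$.
Suppose that $z+2=\sum_is_i^2$ on $W$ with $\deg s_i\le k$.
For each root $z$, the Laurent polynomial $s_i$ in $t$ is bounded on $\R\setminus\{0\}$, so it equals its coefficient of $t^0$.
By \eqref{eq:param}, a monomial of degree at most $k$ that involves some $y_j$ has exponent at least $D-k>0$ in $t$.
So that coefficient is a polynomial $\hat s_i(z)$ of degree at most $k$.
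Now $z+2-\sum_i\hat s_i(z)^2$ has $D$ roots and degree less than $D$.
It is therefore zero, which is absurd at $z=-3$.

Separate $z+2$ from $\Sigma$.
Add a small multiple of a sum of evaluations at sufficiently many points of $W$, and normalize.
We obtain a functional $L$ on $\R[W]_{2k}$ with
\[
L(1)=1\,,\qquad L(z)<-2\,,\qquad L(s^2)>0\ \text{ for }0\ne s\in\R[W]_k\,.
\]
Choose $R\ge n$ so large that $g_2:=R-\sum_ix_i^2$ satisfies $L(g_2s^2)\ge0$ for all $s\in\R[W]_{k-1}$.

\emph{The problem.}
Put $g_1:=-\sum_jc_jh_j^2$, where the $c_j$ are real affine functions that are positive on the ball $\{g_2\ge0\}$.
Then $S(g)$ is the intersection of $W$ with this ball, and it contains the points with $t=1$.
So $f^\star$ is the least root of $T_D$.
Both $g_1$ and $\nabla g_1$ vanish on $W$.
Extending $L$ by $\bar\lambda=(0,1,0)$ therefore gives $\tau_k(f,\Pi g,\hFJ)<-2<f^\star-1$.

It remains to choose $c=(c_j)$ so that $Z\setminus V_\C(h)$ is finite, since then $f(Z)$ is finite and (B) holds.
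Only two points of $Z$ have a multiplier with $\lambda_1=0$.
At any other $x\in Z$ we have $g_1(x)=0$, and either
\[
\nabla g_1(x)\in\C\nabla f\,,\qquad\text{or}\qquad g_2(x)=0\ \text{ and }\ \nabla g_1(x)\in\C\nabla f+\C\nabla g_2(x)\,.
\]
For $x\notin V_\C(h)$, the linear map $c\mapsto(g_1(x),\nabla g_1(x))$ on complex tuples is onto $\C^{n+1}$.
The first alternative thus imposes $n$ conditions on $c$, with $x$ in a set of dimension $n$.
The second imposes at least $n-1$ conditions, with $x$ in a set of dimension $n-1$.
So the set of such pairs $(x,c)$ has dimension at most that of the space of tuples $c$, and its fiber over a general $c$ is finite.
The admissible real tuples are Zariski dense, so one of them has this property.
\end{proof}

\subsubsection*{Proof of Theorem \ref{th:low}(3)}

\begin{proof}
We adapt an example of Jacobi and Prestel \cite{jp}.
For $R\ge3$, let
\[
f:=x_3^2\,,\qquad g:=(x_1-1,\ x_2-1,\ x_3-x_1x_2,\ R-x_1^2-x_2^2-x_3^2)\,,
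\]
so that $f^\star=1$.
Consider $\sigma_0+(x_1-1)\sigma_1+(x_2-1)\sigma_2-x_1x_2\sigma_3$, where the $\sigma_j$ are sums of squares in $\R[x_1,x_2]$ and each term has degree at most $2k$.
The leading exponents of the four terms differ modulo $2$.
So the sum is non-zero unless all $\sigma_j$ vanish.

The sums whose Gram matrices have total trace one thus form a compact convex set that avoids $0$.
Let $L$ be positive on this set, with $L(1)=1$.
Extend $L$ by setting $x_3=0$ and $\bar\lambda=(1,0,0,0,0)$.
For large $R$ it is feasible, so $\tau_k(f,g,\hFJ)\le0$.

The gradients of $g_1,g_2,g_3$ are independent everywhere.
Hence $C_\C(g)$ is empty unless $R$ is one of the finitely many critical values of $\sum_ix_i^2$ on the smooth varieties cut out by subsets of $\{g_1,g_2,g_3\}$.
For the other $R$, the effective Nullstellensatz \cite{kol} writes $1$ as a combination of the maximal minors of $\varphi^g$, with degrees bounded independently of $R$.
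Each minor is at most $\nu\|\varphi^g\|^3$ in absolute value.
So $K_\ell(f,g)=\emptyset$ for some $\ell$ independent of $R$.
\end{proof}

\section{Variations}\label{sec:var}

Multiplying $f$ by a generic affine function makes all critical points with non-zero value isolated, while the zero level may stay positive-dimensional.
Theorem \ref{th:rep} therefore gives a certificate with no assumption on $f$:

\begin{theorem}\label{th:all}
Let $S(g)$ be compact and non-empty, let $C_\C(g)$ be finite, and let $\ell$ satisfy \eqref{eq:loj}.
Let $f\in\R[x]_d$ be arbitrary.
For almost every $w\in\R[x]_1$ that is positive on $S(g)$,
\[
f\ge0\text{ on }S(g)\quad\Longleftrightarrow\quad\tau_k(wf,g,\hFJ^w)\ge0\,,
\]
where $k=(n+m+1)(5d+2\ell+8)$ and $\hFJ^w$ is the system \eqref{eq:F} for the objective $wf$.
\end{theorem}

\begin{proof}
The right side implies the left because $\tau_k\le\min_{S(g)}wf$.
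For the converse, we show that for general $w$ the critical locus of $wf$ has only finitely many points with $f\ne0$.
For $J\subset\{1,\dots,m\}$, let
\[
S_J:=\{x\in\C^n\setminus C_\C(g): f(x)\ne0,\ \ g_j(x)=0\Leftrightarrow j\in J\}\,.
\]
This set is empty or smooth of dimension $n-|J|$.
A point $x\in S_J$ is critical for $wf$ exactly when $f\,\mathrm dw+w\,\mathrm df$ vanishes on the tangent space of $S_J$ at $x$.
These are $n-|J|$ independent linear conditions on $w\in\C[x]_1$, as one sees by taking $w(x)=0$.
So the pairs $(x,w)$ satisfying them form a set of dimension at most $n+1$, and its fiber over a general $w$ is finite.

Now let $f\ge0$ on $S(g)$.
By Example \ref{ex:iso}, Theorem \ref{th:rep} applies to $wf$, with $d+1$ in place of $d$.
Lemma \ref{lem:ker} and \eqref{eq:count} then give $L(wf)\ge0$ for every feasible $L$.
\end{proof}

For the original objective, the only further cost when (B) fails is that of refuting single critical levels:

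\begin{theorem}\label{th:kappa}
Assume that \eqref{eq:pop} has a minimizer and that {\rm(A)} holds.
Suppose that for every real $c<f^\star$, the Moment relaxation of order $\kappa$ for the constraints $g\ge0$, $\hFJ=0$, $f=c$ is infeasible.
Then $\tau_k(f,g,\hFJ)=f^\star$ for all $k\ge k_0+2\kappa$.
\end{theorem}

\begin{proof}
We may assume that $f$ is not constant.
Let $c$ range over $f(Z)\cap(-\infty,f^\star)$.
As in the proof of Theorem \ref{th:rep}, there are real polynomials $e_c$ and $s$ of degree at most $r$ such that
\[
(f-c)e_c=0\quad\text{and}\quad f-f^\star=s^2+\sum_c(c-f^\star)e_c^2\qquad\text{on }V_\C(\hFJ)\,.
\]
Here $e_c$ is the indicator function of $\{f=c\}$.
Let $L$ be feasible at order $k$.
The functional $q\mapsto L(e_c^2q)$ is non-negative on $Q_\kappa(g)$ and zero on $I_\kappa(\hFJ)$.
It is also zero on $I_\kappa(f-c)$, by Lemma \ref{lem:ker} with $p=(f-c)e_c$, since $r+2\kappa\le k$.
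Infeasibility forces $L(e_c^2)=0$.
Applying Lemma \ref{lem:ker} to the second identity gives $L(f)-f^\star=L(s^2)\ge0$.
\end{proof}

\begin{remark}
We do not know whether a polynomial order suffices on the ball without {\rm(B)}.
Let $p$ be positive on the ball and let $f=p^2$.
If $\rho_k(f,g,\hFJ)>0$, then setting $\bar\lambda=(1,0)$ gives $-1\in Q_k(g)+I_k(p)$.
A positive answer would thus give Krivine--Stengle certificates of polynomial degree for every hypersurface that misses the ball.
\end{remark}

\section{Representations with denominators}\label{sec:den}

With a power of $\lambda_0$ as denominator, assumption (A) is not needed.
Let $\hKKT$ be the tuple $F$ with $\lambda_0=1$.

\begin{theorem}\label{th:kkt}
\begin{enumerate}
\item Let $f$ be non-negative on $S(g)$, and assume that only finitely many points of $V_\C(\hKKT)$ satisfy $f\in(-\infty,0)$.
Then there are $s_0,\dots,s_m\in\R[x,\bar\lambda]$ of degree at most $N(d+2)$ such that
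\[
\lambda_0^{2N}f=s_0^2+\sum_{j=1}^mg_js_j^2\qquad\text{on }V_\C(F)\setminus\{\lambda_0=0\}\,.
\]
\item Assume that the KKT conditions hold at some minimizer of \eqref{eq:pop}, and that only finitely many points of $V_\C(\hKKT)$ satisfy $f\in(-\infty,f^\star)$.
Then $\tau_k(f,g,\hKKT)=f^\star$ for all $k\ge(n+m+1)(3d+5)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The case of constant $f$ is immediate.
Otherwise, use Section \ref{sec:sep} with $\epsilon=1$, $M=d+1$ and $\theta=\lambda_0^N$, so that $V_U=V_\C(\hKKT)$.
By Lemma \ref{lem:const}(1), $f(V_U)$ is finite and the level sets of $\tilde f$ in $\supp P$ are open and closed.
So is $\pi^{-1}(w)$ for each isolated point $w$ of $V_U$.

By Lemma \ref{lem:sep}, the corresponding indicator functions on $V_U$ have the form $e/\lambda_0^N$, with $e$ a section of $\OO_X(N(d+1),N)$.
Define $\sigma_0,\dots,\sigma_m$ as in the proof of Theorem \ref{th:rep}, with $V_U$ in place of $Z$.
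Then $\sigma_j=s_j/\lambda_0^N$ for real sections $s_j$ of this bundle, which proves the first statement.

For the second, apply the first to $f-f^\star$ and set $\lambda_0=1$.
The system $\hKKT$ has $N$ variables and degree at most $d+1$, and
\[
(N+1)(d+1)+2N(d+2)+d+1\le(N+1)(3d+5)\,.
\]
Lemma \ref{lem:ker} gives $\tau_k\ge f^\star$.
Evaluation at a minimizer with its KKT multipliers gives the reverse inequality.
\end{proof}

For $m=0$, this is the Moment relaxation of the gradient hierarchy \cite{nds}.
Theorem \ref{th:kkt} then extends the linear order of \cite{hq} to gradient varieties of any dimension, with no condition at infinity.

\end{document}
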